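\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Fuse}{\operatorname{Fuse}}
\newcommand{\TV}{\operatorname{TV}}

\title{On the Capacity of Augmented Hypotheses in Imprecise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

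\begin{document}
\maketitle

\begin{abstract}
An imprecise learner ships one model, and each operator adapts it to their own notion of generalisation. We ask how large this model must be. For binary classification on $d$ domains and an arbitrary hypothesis class, we show that $O(d\log(2d)/\eps)$ members of the class suffice. Randomised post-processing of their predictions reproduces the risk profile of every member to within $\eps$, and is therefore $\eps$-optimal for all $1$-Lipschitz risk aggregators at once. The standard boosting argument gives $\widetilde O(d/\eps^2)$. When the domains share an input marginal, the logarithm disappears. If also $d\ge32\ln(1/\eps)$, the bound is optimal over all architectures: for base models of $S$ bits, with $S$ at least a fixed polynomial in $d/\eps$, the worst-case size is $\Theta(Sd/\eps)$ bits. In the same range of $d$, if there are $C$ labels and operators also choose the loss, the worst-case number of base models is $d\min\{\sqrt C/\eps,1/\eps^2\}$ up to logarithmic factors. The upper bounds follow from a new vector balancing theorem, which also sparsifies statistical experiments in Le Cam's sense. Our results concern storage and samples; we do not give an efficient algorithm.
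\end{abstract}

\section{Introduction}

The people who train a model are often not the people who use it. One hospital may want good average performance, another may want protection against its worst patient population, and a third may know its own case mix. \citet{Singh24} proposed \emph{imprecise learning} for this situation. The learner has data from $d$ domains and produces an \emph{augmented hypothesis} $\bar h(x,\lambda)$. The operator supplies the preference $\lambda$ at deployment.

The guarantees for this scheme assume that a single augmented hypothesis can contain an optimal model for every $\lambda$. Loss-conditional training rests on a similar assumption of unlimited capacity \citep{Dosovitskiy20}. This leaves open the cost of the proposal: \emph{how much larger than one precise model must a model be if it is to serve every operator?}

There are two standard answers. The learner can store a list of models and let the operator pick one, but the list may have to be exponentially long in $d$. The learner can also boost, as in multicalibration and omniprediction, and combine $\widetilde O(d/\eps^2)$ models to reach regret $\eps$. This quadratic rate cannot be improved by any method that passes through multiaccuracy in every domain (Section~\ref{sec:previous}).

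We show that the rate can be made linear in $1/\eps$, and we prove matching lower bounds. Throughout, label and action sets are finite and the hypothesis class is arbitrary.

\begin{enumerate}
\item \textbf{A small backbone serves everyone.} For the $0$--$1$ loss with $C$ classes, $O(d\ln(e\omega C)/\eps)$ models suffice for all $1$-Lipschitz aggregators simultaneously (Corollary~\ref{cor:profiles}). Here $\omega\in[1,d]$ measures how far apart the input marginals are, and $\omega=1$ when they coincide.
\item \textbf{No architecture does better.} The rule that combines the models has a description of polynomial length, independent of the class (Theorem~\ref{thm:learn}). For binary labels, a shared marginal, $d\ge32\ln(1/\eps)$ and base models of $S\ge\operatorname{poly}(d/\eps)$ bits, the optimal worst-case size of an augmented hypothesis is $\Theta(Sd/\eps)$ bits (Corollary~\ref{cor:bits} and Theorem~\ref{thm:lower}).
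\item \textbf{Choosing the loss costs $\sqrt C$.} If operators may also choose any $[0,1]$-valued loss and $d\ge32\ln(1/\eps)$, the worst-case number of models is $\widetilde\Theta(d\min\{\sqrt C/\eps,1/\eps^2\})$ (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\item \textbf{Experiments can be sparsified.} Any family of statistics with a common finite range, observed under $d$ states, has $O(d\ln(ed)/\eps)$ members that jointly simulate each member up to Le Cam deficiency $\eps$ (Corollary~\ref{cor:lecam}).
\end{enumerate}

Section~\ref{sec:prelim} gives the setting and earlier work. Section~\ref{sec:backbone} states the upper bounds, and Section~\ref{sec:fusion} presents the balancing theorem and the learning algorithm. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} concludes. The proofs are collected in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

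Let $\PP_1,\dots,\PP_d$ be distributions on $\cX\times\cY$, where $|\cY|=C$. They may differ both in their input marginals and in their conditional label distributions. Let $\cA$ be a finite set of actions and $\cH$ a nonempty class of measurable maps $\cX\to\cA$. A randomised predictor is a map $\cX\to\Delta(\cA)$, and losses are extended linearly to $\Delta(\cA)$. We take $\eps\in(0,1)$. A tilde hides factors polylogarithmic in $d$, $C$, $|\cA|$ and $1/\eps$.

\subsection{Operators and Preferences}

\textbf{Aggregators.} For a loss $\ell:\cA\times\cY\to[0,1]$, the \emph{risk profile} of $f$ is the vector $\bm\cR(f)$ with entries $\EE_{\PP_i}\ell(f(X),Y)$. An operator evaluates $f$ by $\rho(\bm\cR(f))$, where $\rho:[0,1]^d\to\RR$ is an aggregator. Lipschitz constants of aggregators refer to the supremum norm. Mixtures, quantiles, CVaR at any level, and the worst case over any credal set of mixtures are all $1$-Lipschitz.

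\textbf{Linear preferences.} We will reduce general aggregators to linear ones. A \emph{preference} $\lambda$ consists of weights $w\in\Delta([d])$ and losses $\ell_1,\dots,\ell_d:\cA\times\cY\to[0,1]$. Its loss table $L_\lambda:\cA\to\RR^{d\times C}$ and its risk are
\[
L_\lambda(a)_{i,y}=w_i\,\ell_i(a,y),\qquad
\cR_\lambda(f)=\sum_{i=1}^d\EE_{\PP_i}\big[L_\lambda(f(X))_{i,Y}\big]\in[0,1].
\]
The choice space $\Lambda$ is any nonempty set of preferences.

\textbf{Two parameters.} Let $p_i$ be the density of the input marginal of $\PP_i$ with respect to a common measure $\nu$. Fix $\kappa\in[1,C]$ and $\omega\in[1,d]$ such that
\[
\|L_\lambda(a)-L_\lambda(a')\|_1\le\kappa\quad\text{for all }\lambda\in\Lambda,\ a,a'\in\cA,
\qquad\int\max_i p_i\,d\nu\le\omega .
\]
Norms of tables are entrywise. The values $\kappa=C$ and $\omega=d$ are always valid. For the $0$--$1$ loss we can take $\kappa=2$ for every $C\ge2$. For a shared input marginal we can take $\omega=1$.

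\subsection{Previous Work}\label{sec:previous}

\textbf{Preference-conditioned models.} Augmented hypotheses also appear in infinite-task learning \citep{Brault19} and Pareto hypernetworks \citep{Navon21}. Under additional structure, one model per domain can suffice. Examples are a common labelling function with known input densities \citep{Mansour08}, and Bregman losses with learnable Bayes predictors and unlabelled data \citep{Wegel25}. We assume no such structure, and our combining rule sees only the predictions of the stored models.

\textbf{Selecting from a list.} Approximate Pareto sets \citep{Papadimitriou00} can be exponentially large. To see this here, let the $d=2q$ domains be the point masses at $(x,y)\in[q]\times\{\pm1\}$, and let $\cH=\{\pm1\}^q$. For each $\sigma\in\cH$, some mixture has risk equal to the normalised Hamming distance from $\sigma$. A list with regret $1/4$ is then a covering code and has at least $e^{q/8}$ members. Choosing from the list at random does not help.

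\textbf{Boosting and omniprediction.} Regularity and multicalibration \citep{Trevisan09,Hebert18} yield predictors that serve many losses or populations \citep{Gopalan22,Kim22,Balakrishnan25}. In our setting their potential argument gives $\widetilde O(d/\eps^2)$ models, which we record as bound \eqref{eq:m3}. A standard example shows that multiaccuracy needs this many. Let $Y$ be the majority of $n$ uniform signs, and let $\cH$ contain the coordinates. A forecast $f$ that ignores coordinate $j$ has $\EE[X_j(Y-f(X))]\asymp n^{-1/2}$. Giving each domain its own block of $n\asymp\eps^{-2}$ signs forces $\Omega(d/\eps^2)$ models.

The closest precedent we know for a linear rate is due to \citet{Gibbs25}. They serve all bounded proper losses on one distribution with binary labels by ensembling the minimisers for a one-dimensional grid of thresholds. A grid over our preferences would be exponential in $d$. Recent work also counts oracle calls \citep{Casacuberta26}, and linear scores against linear comparators \citep{Bateni26}, in omniprediction.

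\textbf{Vector balancing and perturbation.} Our proof borrows two ideas. The first is backward induction through a transform that is controlled by a fixed measure. It is due to \citet{Banaszczyk98} and was used for online balancing by \citet{Kulkarni24}; see \citet{Liu22} and \citet{Guo26} for related uses of reference measures. The second is to absorb a change of objective into a shift of the noise, as in follow-the-perturbed-leader \citep{Kalai05} and objective perturbation \citep{Chaudhuri11}. To our knowledge, the delayed balancing statement of Theorem~\ref{thm:fusion} and its use for compressing hypothesis classes are new.

\section{Backbones for Imprecise Domain Generalisation}\label{sec:backbone}

We consider augmented hypotheses in which a fixed list of precise models reads the input, and only a final layer depends on the operator.

\begin{definition}[Backbone and head]
A \emph{backbone} is a list $F=(h_1,\dots,h_m)$ of members of $\cH$, viewed as a map $\cX\to\cA^m$. A \emph{head} is a map $G:\cA^m\to\Delta(\cA)$. Put $\cR_\lambda[F]=\min_G\cR_\lambda(G\circ F)$. We call $F$ an \emph{$\eps$-backbone} if $\cR_\lambda[F]\le\cR_\lambda(h)+\eps$ for all $\lambda\in\Lambda$ and $h\in\cH$.
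\end{definition}

By linearity, a deterministic head attains $\cR_\lambda[F]$. Adding models to $F$ cannot increase this value.

\subsection{The Size of a Backbone}

Let $\bar p=\lceil\log_2(1/\eps)\rceil$ and $\eps_p=2^{\bar p-p}\eps$, so that $\eps_0\ge1$ and $\eps_{\bar p}=\eps$. The \emph{greedy backbone} starts empty and is built in phases $p=1,\dots,\bar p$. In phase $p$, as long as some pair $(\lambda,h)$ satisfies $\cR_\lambda[F]>\cR_\lambda(h)+\eps_p$, we append $h$ to $F$.

\begin{theorem}\label{thm:main}
For all domains, all $\cH$ and all $\Lambda$, the greedy construction stops at an $\eps$-backbone whose size $m$ satisfies
\begin{align}
m&\le 50\,\kappa\, d\ln(e\omega C)/\eps,\label{eq:m1}\\
m&\le 660\,d\sqrt C\,\ln(dC|\cA|/\eps)/\eps,\label{eq:m2}\\
m&\le d\ln(dC)/(2\eps^2).\label{eq:m3}
\end{align}
\end{theorem}

Bound \eqref{eq:m3} is the standard one, and \eqref{eq:m1} and \eqref{eq:m2} are new. None of them involves the complexity of $\cH$ or the number of operators. Bound \eqref{eq:m1} does not involve the number of actions either.

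\subsection{Risk Aggregators}

\begin{corollary}\label{cor:profiles}
Fix a loss $\ell$ with $\sum_y|\ell(a,y)-\ell(a',y)|\le\kappa$ for all $a,a'$. There is a backbone $F$ of size at most $50\kappa d\ln(e\omega C)/\eps$ such that, for every finite mixture $f$ of members of $\cH$, some head $G$ satisfies
\[
\|\bm\cR(G\circ F)-\bm\cR(f)\|_\infty\le\eps .
\]
Hence every $M$-Lipschitz aggregator has a head with regret at most $M\eps$.
\end{corollary}

The aggregator need not be convex or monotone, so quantile risks and variance penalties are covered. So is squared loss with labels in $[0,1]$ and predictions on a finite grid in $[0,1]$. Indeed, replacing $Y$ by a Bernoulli$(Y)$ label shifts each domain's risk by a constant, and gives $C=\kappa=2$.

\citet{Singh24} train on $m$ preferences sampled from a distribution $Q$, and their Proposition~4.2 has a term of order $m^{-1/2}$. With a backbone, an operator drawn from $Q$ has regret of order $\log(m)/m$. No continuity in $\lambda$ is required.

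\begin{corollary}\label{cor:random}
Let $\Lambda$ be finite and choose any $h_\lambda\in\cH$ for each $\lambda$. Draw $\lambda_1,\dots,\lambda_m,\lambda$ independently from $Q\in\Delta(\Lambda)$, and put $F=(h_{\lambda_1},\dots,h_{\lambda_m})$. Then
\[
\EE\big(\cR_\lambda[F]-\cR_\lambda(h_\lambda)\big)_+\le
50\,\kappa\,d\ln(e\omega C)\,\frac{1+\ln(m+1)}{m+1}.
\]
\end{corollary}

\subsection{Comparison of Experiments}

Without labels, the theorem becomes a statement about the deficiency of \citet{LeCam64}, which quantifies the order of \citet{Blackwell53}.

\begin{corollary}\label{cor:lecam}
Let $\PP_1,\dots,\PP_d$ be distributions on $\cX$, and let $\cH$ be any family of statistics $\cX\to\cA$. There is a list $F$ of at most $50d\ln(e\omega)/\eps$ members of $\cH$ with the following property. For each $h\in\cH$, some Markov kernel $G$ satisfies
\[
\TV\big(\text{law of }G(F(X)),\ \text{law of }h(X)\big)\le\eps
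\quad\text{under each of }\PP_1,\dots,\PP_d.
\]
\end{corollary}

The statistics may be dependent in any way. The kernel $G$ does not depend on $i$.

\section{Fusing Precise Learners}\label{sec:fusion}

Suppose that a phase of the greedy construction adds $h_1,\dots,h_T$ for preferences $\lambda_1,\dots,\lambda_T$. Then no rule built from the earlier models can imitate $h_t$ for operator $\lambda_t$. The next theorem shows that, on average over $t$, such imitation is possible.

\begin{theorem}[Fusion]\label{thm:fusion}
For every $T\ge1$ and $\bm\lambda=(\lambda_1,\dots,\lambda_T)\in\Lambda^T$ there are maps
\[
\Fuse_{\bm\lambda,t}:\Delta(\cA)^T\times\cA^{t-1}\to\Delta(\cA),\qquad t=1,\dots,T,
\]
which depend on the domains only through $\omega$ and have the following property. Let $s_1,\dots,s_T:\cX\to\Delta(\cA)$ and $h_1,\dots,h_T:\cX\to\cA$ be measurable with finite ranges, and put
\[
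g_t(x)=\Fuse_{\bm\lambda,t}\big(s_1(x),\dots,s_T(x);\,h_1(x),\dots,h_{t-1}(x)\big).
\]
Then, writing $r_t(f)=\cR_{\lambda_t}(f)-\cR_{\lambda_t}(h_t)$,
\begin{equation}\label{eq:fusion}
\sum_{t=1}^T\big[3\,r_t(g_t)-r_t(s_t)\big]\le\beta(T),
\end{equation}
where $\beta(T)=\min\big\{25\,\kappa\,d\ln(e\omega C),\ 110\,d\sqrt C\ln(2dC|\cA|T)\big\}$.
\end{theorem}

Thus $g_t$ does not consult $h_t$, yet its average regret is at most a third of that of the reference predictors $s_t$, plus $\beta(T)/(3T)$. Taking the heads of the previous phase as references bounds the length of phase $p$ by $\beta(T)/\eps_p$.

\textbf{Idea of the proof.} Fix $x$. In round $t$, the prediction $h_t(x)$ adds its advantage over $s_t(x)$ to a running sum in $\RR^{d\times C}$. The rule $g_t$ must move first, and it subtracts $3/2$ times its own advantage. We keep the final sum small by backward induction on convex value functions. The main step shows that the Laplace average of the value function does not increase from one round to the preceding one. The factor $3/2$ pays for shifting the Laplace density, so no $\sqrt T$ term accumulates.

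\subsection{A Learning Algorithm with a Short Description}

An arbitrary head has $|\cA|^m$ entries, too many to learn or to ship. The fusion maps remove this difficulty, because they are indexed by sequences of preferences.

Let $\Lambda$ be finite, with $N$ elements. Let a precise model $h_\lambda$ be given for each $\lambda$, obtained by any method on separate data. Call $B\ge1$ \emph{admissible} if $\beta(\lceil2B/\eps\rceil)\le B$. Two admissible values are
\begin{equation}\label{eq:admissible}
B=25\,\kappa\,d\ln(e\omega C)\qquad\text{and}\qquad B=2000\,d\sqrt C\ln(2dC|\cA|/\eps).
\end{equation}
Phase $p$ of Algorithm~\ref{alg} starts from an augmented hypothesis $\bar h_{p-1}$. It uses the horizon and sample size
\[
T_p=\lceil2B/\eps_p\rceil,\qquad
n_p=\big\lceil288\,\eps_p^{-2}\big(T_p\ln(2N)+\ln(2\bar p/\delta)\big)\big\rceil .
\]
For $\bm\lambda\in\Lambda^{T_p}$ and $t\le T_p$, let $g_{\bm\lambda,t}$ be the predictor $g_t$ of Theorem~\ref{thm:fusion} with $s_j=\bar h_{p-1}(\cdot,\lambda_j)$ and $h_j=h_{\lambda_j}$. Ties are broken by a fixed order.

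\begin{algorithm}[h]
\caption{Backbone Learning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} models $(h_\lambda)_{\lambda\in\Lambda}$, parameters $\eps,\delta\in(0,1)$, an admissible $B$.
\STATE Let $F$ be empty and let $\bar h_0$ output a fixed action.
\FOR{$p=1,\dots,\bar p$}
\STATE Draw $n_p$ fresh points from each domain, giving empirical risks $\widehat\cR_\lambda$.
\FOR{$t=1,\dots,T_p$}
\STATE For each $\lambda$, let $\hat g_\lambda$ minimise $\widehat\cR_\lambda$ over the $g_{\bm\lambda,t}$ whose index $\bm\lambda$ begins with $(\lambda_1,\dots,\lambda_{t-1},\lambda)$.
\IF{$\widehat\cR_\lambda(\hat g_\lambda)\le\widehat\cR_\lambda(h_\lambda)+\frac{11}{12}\eps_p$ for all $\lambda$}
\STATE Set $\bar h_p(\cdot,\lambda)=\hat g_\lambda$ for all $\lambda$ and end phase $p$.
\ELSE
\STATE Let $\lambda_t$ violate the test and append $h_{\lambda_t}$ to $F$. If $t=T_p$, report failure.
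\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\bar h=\bar h_{\bar p}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Algorithm~\ref{alg} draws $n=O\big(B\ln(2N)/\eps^3+\ln(1/\delta)/\eps^2\big)$ points from each domain. With probability at least $1-\delta$, it does not fail, it selects $m\le4B/\eps$ models, and
\[
\cR_\lambda(\bar h(\cdot,\lambda))\le\cR_\lambda(h_\lambda)+\eps\qquad\text{for all }\lambda\in\Lambda.
\]
The output is determined by the $m$ selected models and $O\big(dn(m+1)\ln(2C|\cA|)+m\ln(2N/\eps)\big)$ further bits.
\end{theorem}

\begin{corollary}\label{cor:bits}
Consider the $0$--$1$ loss with $C\ge2$ classes and a class with $|\cH|\le2^S$. Fix $d$, $\omega$ and $\eps$. There is a decoder such that, for all domains compatible with $\omega$, some string of
\[
O\big(Sd\ln(e\omega C)/\eps\big)+\operatorname{poly}(d,\ln C,1/\eps)
\]
bits decodes to a randomised augmented hypothesis $\bar h$ satisfying
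$\rho(\bm\cR(\bar h(\cdot,\rho)))\le\min_{h\in\cH}\rho(\bm\cR(h))+\eps$
for every $1$-Lipschitz aggregator $\rho$.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

A hypernetwork or another shared representation might be expected to improve on a list of separate models. The next result limits any such gain, because it applies to every set of augmented hypotheses.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/40$ and $d\ge32\ln(1/\eps)$. Let $D\le(40\eps)^{-2}$ be a power of two, possibly $1$, and let $S\ge2\log_2(1/\eps)$ be an even integer. Take two actions and $C=2D$ labels. There are a class with $|\cH|\le2^S$, a finite choice space $\Lambda$, and a family of instances $(\PP_1,\dots,\PP_d)$, all with one common input marginal, such that the following hold.
\begin{enumerate}
\item[(a)] Let $\cM$ be a set of maps $\cX\times\Lambda\to\Delta(\cA)$. Suppose that for each instance, some member of $\cM$ has regret at most $\eps$ against $\cH$ for all $\lambda\in\Lambda$. Then
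\[
\log_2|\cM|\ge\frac{S\,d\sqrt D}{1920\,\eps}.
\]
\item[(b)] If $S$ is large enough, then in some instance every $\eps$-backbone has more than $d\sqrt D/(2000\eps)$ members.
\end{enumerate}
When $D=1$, each preference in $\Lambda$ is a mixture of the domains under the binary $0$--$1$ loss.
\end{theorem}

The following comparisons assume $\eps\le1/40$ and $d\ge32\ln(1/\eps)$.

\textbf{Binary classification.} Take $D=1$. For bounded $\omega$, the worst-case backbone size is $\Theta(d/\eps)$. Once $S$ exceeds a fixed polynomial in $d/\eps$, the worst-case description length is $\Theta(Sd/\eps)$. For unrestricted marginals, the upper and lower bounds differ by a factor $O(\ln d)$.

\textbf{Operators who choose the loss.} Given $C\ge2$, let $D$ be the largest power of two not exceeding $\min\{C/2,(40\eps)^{-2}\}$. Together with \eqref{eq:m2} and \eqref{eq:m3}, this gives the worst-case backbone size
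\[
\widetilde\Theta\Big(d\,\min\Big\{\frac{\sqrt C}{\eps},\ \frac1{\eps^2}\Big\}\Big).
\]
Up to logarithms, the boosting rate is therefore optimal only when there are at least about $\eps^{-2}$ labels.

\textbf{Experiments.} Take $D=1$ and condition each domain on each label of positive probability. This gives at most $2d$ states, and simulating $h$ in all of them preserves its risks to within $\eps$. Hence Corollary~\ref{cor:lecam} is optimal up to its logarithm.

\section{Conclusion}\label{sec:conclusion}

For finite label and action sets, imprecise learning can do without an assumption of unlimited capacity. In binary classification, about $d/\eps$ precise models and a head of polynomial description length serve all operators with $1$-Lipschitz aggregators. When $d$ is at least logarithmic in $1/\eps$, no architecture can be substantially smaller in the worst case.

Three limitations remain. First, the fusion maps are defined by backward induction, and Algorithm~\ref{alg} searches over exponentially many sequences. We do not know whether the same sizes are attainable in polynomial time. Second, we do not know whether the factor $\ln\omega$ is necessary. Third, our lower bound uses many mixtures of the domains, so a narrow menu such as CVaR alone may admit smaller models.

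\section*{Impact Statement}
This work is theoretical and reports no experiments. Its guarantees concern the given domains and do not certify performance on distributions outside their convex hull.

\appendix
\section{Proofs}\label{app:proofs}

We first prove an inequality for convex functions and deduce Theorem~\ref{thm:fusion} from it. The other results follow in the order in which they were stated.

\subsection{A Shift Inequality for Convex Functions}

\begin{lemma}\label{lem:shift}
Let $\phi:\RR^K\to\RR$ be convex and Lipschitz, and let $U\subset\RR^K$ be finite with $0\in\conv U$. Define
\[
\phi^+(\xi)=\max_{u\in U}\phi(\xi+u),\qquad
\phi^-(\xi)=\min_{u\in\conv U}\phi(\xi-u).
\]
Let $\pi$ be a probability density with a finite first moment. Let $\Gamma$ be a Borel set such that $\pi(\xi)\le\frac32\pi(\xi+2u)$ for all $\xi\in\Gamma$ and $u\in U$. Then
\[
\int_\Gamma(\phi^+-\phi)\,\pi\ \le\ \frac32\int_{\RR^K}(\phi-\phi^-)\,\pi .
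\]
\end{lemma}

\begin{proof}
Both $\phi^+$ and $\phi^-$ are convex and Lipschitz, so they are differentiable almost everywhere. Put $f(v)=\max_{u\in U}\langle u,v\rangle$. It is nonnegative because $0\in\conv U$. Fix an order on $U$ and let $u(v)$ be the first maximiser. Let $E_u^\pm$ be the set of points $\xi$ at which $\phi^\pm$ is differentiable and $u(\nabla\phi^\pm(\xi))=u$. For each sign, these Borel sets partition $\RR^K$ up to a null set.

\emph{Step 1: the function $\phi^+$.} Take $\xi\in E_u^+$ and put $v=\nabla\phi^+(\xi)$. Choose $u_0\in U$ with $\phi^+(\xi)=\phi(\xi+u_0)$. Any subgradient of $\phi$ at $\xi+u_0$ is a subgradient of $\phi^+$ at $\xi$, and so equals $v$. Thus the affine function
\[
l(\zeta)=\phi^+(\xi)+\langle v,\zeta-\xi-u_0\rangle
\]
satisfies $l\le\phi$. We have
\[
\phi^+(\xi)\ge\phi(\xi+u)\ge l(\xi+u)=\phi^+(\xi)+f(v)-\langle v,u_0\rangle\ge\phi^+(\xi),
\]
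so equality holds throughout. It follows that
\begin{equation}\label{eq:plus}
\phi^+(\xi)-\phi(\xi)\le l(\xi+u)-l(\xi)=f(v).
\end{equation}

\emph{Step 2: translation.} Since $l\le\phi$, we have $\phi^-(\zeta)\ge l(\zeta)-f(v)$ for every $\zeta$. Equality holds at $\zeta=\xi+2u$, because
\[
\phi^-(\xi+2u)\le\phi(\xi+u)=l(\xi+u)=l(\xi+2u)-f(v).
\]
Hence $v$ is a subgradient of $\phi^-$ at $\xi+2u$. For almost every $\xi\in E_u^+$ we therefore have $\nabla\phi^-(\xi+2u)=\nabla\phi^+(\xi)$, and in particular $\xi+2u\in E_u^-$. Translating by $2u$ and using $f\ge0$ gives
\begin{equation}\label{eq:translate}
\int_{\Gamma\cap E_u^+}f(\nabla\phi^+)\,\pi\le\frac32\int_{E_u^-}f(\nabla\phi^-)\,\pi .
\end{equation}

\emph{Step 3: the function $\phi^-$.} If $\zeta\in E_u^-$, then
\begin{equation}\label{eq:minus}
\phi(\zeta)\ge\phi^-(\zeta+u)\ge\phi^-(\zeta)+\langle\nabla\phi^-(\zeta),u\rangle=\phi^-(\zeta)+f(\nabla\phi^-(\zeta)).
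\end{equation}
Sum \eqref{eq:translate} over $u\in U$, and apply \eqref{eq:plus} on the left and \eqref{eq:minus} on the right.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fusion}}

\textbf{(1) The rule.} Put $K=dC$ and $L_t=L_{\lambda_t}$. We specify below a scale $\eta>0$, a centred density $\pi$ on $\RR^K$, and a convex Lipschitz function $\phi_T$. Fix reference values $s_1,\dots,s_T\in\Delta(\cA)$ and let
\[
u_t(g)=\eta\big(L_t(s_t)-L_t(g)\big)\quad(g\in\Delta(\cA)),\qquad U_t=\{u_t(a):a\in\cA\}.
\]
Then $\conv U_t=u_t(\Delta(\cA))$, which contains $u_t(s_t)=0$. For $t=T,\dots,1$, define
\begin{equation}\label{eq:value}
\phi_{t-1}(\xi)=\min_{g\in\Delta(\cA)}\max_{a\in\cA}\ \phi_t\big(\xi+\tfrac25u_t(a)-\tfrac35u_t(g)\big).
\end{equation}
The maximum is jointly convex in $(\xi,g)$, so each $\phi_t$ is convex. The recursion does not increase the Lipschitz constant.

Start at $\xi_0=0$. In round $t$, let $g_t$ be the lexicographically first minimiser in \eqref{eq:value} at $\xi_{t-1}$. On receiving $a_t\in\cA$, set $\xi_t=\xi_{t-1}+\frac25u_t(a_t)-\frac35u_t(g_t)$. This defines
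$\Fuse_{\bm\lambda,t}(s_1,\dots,s_T;a_1,\dots,a_{t-1})=g_t$. By construction $\phi_t(\xi_t)\le\phi_{t-1}(\xi_{t-1})$, and
\begin{equation}\label{eq:final}
\xi_T=\frac\eta5\sum_{t=1}^T\big[3L_t(g_t)-2L_t(a_t)-L_t(s_t)\big].
\end{equation}

\textbf{(2) The potential.} The argument of $\phi_t$ in \eqref{eq:value} equals $\frac25(\xi+u_t(a))+\frac35(\xi-u_t(g))$. By convexity, $\phi_{t-1}\le\frac25\phi_t^++\frac35\phi_t^-$, where the transforms use $U_t$. If $\Gamma_t$ satisfies the hypothesis of Lemma~\ref{lem:shift} for $U_t$, then
\[
\EE_\pi\phi_{t-1}-\EE_\pi\phi_t
\le\frac25\Big[\EE_\pi(\phi_t^+-\phi_t)-\frac32\EE_\pi(\phi_t-\phi_t^-)\Big]
\le\frac25\int_{\Gamma_t^c}(\phi_t^+-\phi_t)\,\pi .
\]
Jensen's inequality gives $\phi_0(0)\le\EE_\pi\phi_0$. Hence, for all references and all actions,
\begin{equation}\label{eq:potential}
\phi_T(\xi_T)\le\EE_\pi\phi_T+\frac25\sum_{t=1}^T\int_{\Gamma_t^c}(\phi_t^+-\phi_t)\,\pi .
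\end{equation}
Now run the rule at each $x$ with references $s_t(x)$ and actions $a_t=h_t(x)$. These take finitely many values, so all resulting functions of $x$ are measurable. By \eqref{eq:final}, the left side of \eqref{eq:fusion} equals
\begin{equation}\label{eq:lhs}
\frac5\eta\sum_{i=1}^d\EE_{\PP_i}\big[\xi_T(X)_{i,Y}\big].
\end{equation}

\textbf{(3) Laplace noise.} Take $\pi(\xi)=2^{-K}e^{-\|\xi\|_1}$, $\eta=1/(5\kappa)$ and
\[
\phi_T(\xi)=\sum_{i,y}(\xi_{i,y}-\tau)_+,\qquad\tau=\ln(\omega C)\ge0 .
\]
Every $u\in U_t$ has $\|2u\|_1\le2/5<\ln(3/2)$, so we may take $\Gamma_t=\RR^K$. Then \eqref{eq:potential} gives $\phi_T(\xi_T(x))\le Ke^{-\tau}/2=d/(2\omega)$ for every $x$. Consequently
\[
\sum_i\EE_{\PP_i}\big[\xi_T(X)_{i,Y}\big]
\le d\tau+\int\max_ip_i(x)\,\phi_T(\xi_T(x))\,d\nu(x)\le d\big(\tau+\tfrac12\big).
\]
So \eqref{eq:lhs} is at most $25\kappa d\ln(e\omega C)$.

\textbf{(4) Gaussian noise.} Let $\pi$ be the standard Gaussian density and $\phi_T(\xi)=\max_{i,y}\xi_{i,y}$. This function is $1$-Lipschitz in the Euclidean norm. Put
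\[
\theta=\big(200\ln(2|\cA|T)\big)^{-1/2}\le\tfrac1{10},\qquad\eta=\theta/\sqrt C .
\]
Since $\|L_t(a)-L_t(a')\|_2^2\le C\sum_iw_i^2\le C$, every $u\in U_t$ has $\|u\|_2\le\theta$. Let $\Gamma_t$ be the set of $\xi$ with $\langle\xi,u\rangle\le1/10$ for all $u\in U_t$. On this set,
\[
\pi(\xi)/\pi(\xi+2u)=\exp\big(2\langle\xi,u\rangle+2\|u\|_2^2\big)\le e^{0.22}<3/2 .
\]
The complement of $\Gamma_t$ has probability at most $|\cA|\exp(-1/(200\theta^2))=1/(2T)$. Also $\phi_t^+-\phi_t\le\theta$. Thus \eqref{eq:potential} gives $\max_{i,y}\xi_T(x)_{i,y}\le\sqrt{2\ln K}+1/20$.

Write $H=\ln(2dC|\cA|T)$, so that $\sqrt{2H}\ge1$. Then \eqref{eq:lhs} is at most
\[
d\cdot50\sqrt{2CH}\,\big(\sqrt{2H}+\tfrac1{20}\big)\le110\,d\sqrt C\,H .
\]
Using whichever of the two constructions has the smaller bound proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove \eqref{eq:m3}, which also shows that the construction stops. Let $I$ be uniform on $[d]$ and $(X,Y)\sim\PP_I$. Suppose that $h$ is appended to $F$ on account of $\lambda$. Let $G$ be the head that samples from the conditional law of $h(X)$ given $F(X)$. Let $P_i$ be the law of $(Y,F(X),h(X))$ under $\PP_i$, and let $P_i'$ be the same law with $h(X)$ replaced by the output of $G$. Then
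\[
\eps<\cR_\lambda(G\circ F)-\cR_\lambda(h)\le\sum_iw_i\TV(P_i,P_i').
\]
So $\TV(P_i,P_i')>\eps$ for some $i$. By Pinsker's inequality, the conditional mutual information satisfies
\[
\mathrm I\big((I,Y);h(X)\mid F(X)\big)=\frac1d\sum_i\mathrm{KL}(P_i\|P_i')>\frac{2\eps^2}d .
\]
By the chain rule, these quantities sum to at most $\ln(dC)$ over the whole construction. This proves \eqref{eq:m3}.

Next suppose that phase $p$ appends $h_1,\dots,h_T$, with $T\ge1$, on account of $\lambda_1,\dots,\lambda_T$. Let $F_0$ be the backbone at the start of the phase. It is a $2\eps_p$-backbone; for $p=1$ this holds because risks lie in $[0,1]$. Let $s_t$ be $F_0$ followed by its optimal head for $\lambda_t$. Then $r_t(s_t)\le2\eps_p$.

All of $s_1,\dots,s_T$ are functions of $F_0$. Hence the predictor $g_t$ of Theorem~\ref{thm:fusion} is a head applied to $(F_0,h_1,\dots,h_{t-1})$. The rule that selected $h_t$ therefore gives $r_t(g_t)>\eps_p$. By \eqref{eq:fusion},
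\[
T\eps_p<\beta(T).
\]
Since $\sum_p1/\eps_p\le2/\eps$, the first term of $\beta$ yields \eqref{eq:m1}. By \eqref{eq:m3} and $\ln(dC)\le dC$, we have $2dC|\cA|T\le d^3C^2|\cA|/\eps^2$. So the second term of $\beta(T)$ is at most $330d\sqrt C\ln(dC|\cA|/\eps)$, which yields \eqref{eq:m2}. \qed

\subsection{Proofs of Corollaries~\ref{cor:profiles}, \ref{cor:random} and~\ref{cor:lecam}}

\begin{proof}[Proof of Corollary~\ref{cor:profiles}]
For $v\in\RR^d$ with $\|v\|_1=1$, define the preference $\lambda(v)$ by $w_i=|v_i|$, with $\ell_i=\ell$ if $v_i\ge0$ and $\ell_i=1-\ell$ otherwise. The given $\kappa$ is valid for these preferences. Moreover, $\cR_{\lambda(v)}(f)$ equals $\langle v,\bm\cR(f)\rangle$ plus a constant that does not depend on $f$.

Let $F$ be the backbone of Theorem~\ref{thm:main} for this choice space. Let $Z$ be the compact convex set of profiles $\bm\cR(G\circ F)$. For all $h\in\cH$ and all such $v$,
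\[
\min_{z\in Z}\langle v,z\rangle\le\langle v,\bm\cR(h)\rangle+\eps .
\]
By the separation theorem, $\bm\cR(h)\in Z+[-\eps,\eps]^d$. This set is convex, so it also contains the profiles of mixtures.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Write $\lambda_{m+1}=\lambda$ and $b=50\kappa d\ln(e\omega C)$, and fix $\gamma\in(0,1)$. Let $F_{-j}$ list the models $h_{\lambda_i}$ with $i\in[m+1]\setminus\{j\}$. Put
\[
J=\big\{j\in[m+1]:\cR_{\lambda_j}[F_{-j}]>\cR_{\lambda_j}(h_{\lambda_j})+\gamma\big\}.
\]
If $J$ is nonempty, apply \eqref{eq:m1} to the class $\{h_{\lambda_j}:j\in J\}$. This gives a $\gamma$-backbone indexed by some $J'\subseteq J$ with $|J'|\le b/\gamma$. If $j\in J\setminus J'$, this backbone is part of $F_{-j}$, which contradicts $j\in J$. Hence $|J|\le b/\gamma$.

By exchangeability, $m+1\in J$ with probability at most $b/(\gamma(m+1))$. Integrate this bound over $\gamma\in(1/(m+1),1)$, and bound the probability by $1\le b$ for smaller $\gamma$.
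\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lecam}]
Take $C=1$ and let $\Lambda$ contain all preferences, so that $\kappa=1$. Let $F$ be given by Theorem~\ref{thm:main}. The loss tables form the compact convex set of all $L$ such that $0\le L(a)_i\le w_i$ for all $a,i$ and some $w\in\Delta([d])$.

For fixed $h$, the difference $\cR_\lambda(G\circ F)-\cR_\lambda(h)$ is affine in $L_\lambda$ and affine in $G$. Its maximum over $\lambda$ is the largest of the $d$ total variation distances in the statement. For each $\lambda$, its minimum over $G$ is at most $\eps$. The minimax theorem gives one $G$ that works for all $\lambda$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:learn} and Corollary~\ref{cor:bits}}

We first check \eqref{eq:admissible}. The first value is admissible by the definition of $\beta$. For the second, put $H=\ln(2dC|\cA|/\eps)\ge\ln2$. Since $T=\lceil2B/\eps\rceil\le3B/\eps$,
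\[
\ln(2dC|\cA|T)\le H+\ln(6000\,d\sqrt C\,H)\le3H+\ln6000\le16H .
\]
Hence $\beta(T)\le1760\,d\sqrt C\,H\le B$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We show by induction that $\cR_\lambda(\bar h_p(\cdot,\lambda))\le\cR_\lambda(h_\lambda)+\eps_p$ for all $\lambda$. This holds for $p=0$. Condition on the first $p-1$ phases, assume the claim for $p-1$, and write $T=T_p$.

\textbf{(1) Concentration.} The predictors $g_{\bm\lambda,t}$ and $h_\lambda$ do not depend on the sample of phase $p$. Consider the risks $\cR_{\lambda_t}(g_{\bm\lambda,t})$ and $\cR_\lambda(h_\lambda)$. There are at most $TN^T+N\le(2N)^T$ of them. Grouping one point from each domain shows that each empirical version is an average of $n_p$ independent $[0,1]$-valued variables. By Hoeffding's inequality, with probability at least $1-\delta/\bar p$, all are estimated to within $\eps_p/24$. Assume this event.

\textbf{(2) Correctness.} If the test succeeds, every $\hat g_\lambda$ has regret at most $\frac{11}{12}\eps_p+\frac1{12}\eps_p=\eps_p$. This is the claim for $p$.

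\textbf{(3) Termination.} Suppose that the test fails $T$ times, and let $\bm\lambda$ be the sequence of selected violators. At step $t$, the predictor $g_{\bm\lambda,t}$ was one of the candidates for $\hat g_{\lambda_t}$. Its empirical regret therefore exceeds $\frac{11}{12}\eps_p$, and its true regret exceeds $\frac56\eps_p$. The references have regret at most $2\eps_p$. By \eqref{eq:fusion},
\[
\beta(T)>T\big(\tfrac52\eps_p-2\eps_p\big)\ge B .
\]
This contradicts admissibility, because $\beta$ is nondecreasing and $T\le\lceil2B/\eps\rceil$. So the phase appends at most $T-1<2B/\eps_p$ models. A union bound and summation over the phases give the probability, the bound on $m$, and the bound on $n=\sum_pn_p$.

\textbf{(4) Description.} Store the selected models, together with their preferences and phase numbers. For each sampled point, store its label and the $m$ predictions of these models. By induction on $p$, the value $\bar h_p(x,\lambda)$ is determined by this record, by $\lambda$ and by $F(x)$. Indeed, the candidates in the last step of phase $p$ use only $\bar h_{p-1}$ and selected models. Their empirical risks, and hence their minimiser, can be recomputed from the record. The record has the stated size.
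\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Put $\gamma=\eps/5$. Let $V$ be a $\gamma$-net of the $\ell_1$ unit sphere of $\RR^d$, in the $\ell_1$ norm, with $|V|\le(3/\gamma)^d$. Apply Theorem~\ref{thm:learn} to the preferences $\lambda(v)$, $v\in V$, from the proof of Corollary~\ref{cor:profiles}. Use accuracy $\gamma$, $\delta=1/3$, $B=50d\ln(e\omega C)$, and exact minimisers over $\cH$ as the precise models. We obtain predictors $f_v$ with $\langle v,\bm\cR(f_v)\rangle\le\langle v,\bm\cR(h)\rangle+\gamma$ for all $h\in\cH$.

If $v'$ is on the sphere and $v$ is its nearest net point, then $\langle v',\bm\cR(f_v)\rangle\le\langle v',\bm\cR(h)\rangle+3\gamma$. By separation, each $\bm\cR(h)$ is within $3\gamma$ of $\conv\{\bm\cR(f_v):v\in V\}$ in the supremum norm.

Add to the record the labels and backbone predictions of $O(\ln(2d|V|)/\gamma^2)$ fresh points per domain. With probability at least $2/3$, they estimate every $\bm\cR(f_v)$ to within $\gamma$. Given $\rho$, the decoder returns a mixture of the $f_v$ that minimises $\rho$ at its estimated profile. Its regret is at most $3\gamma+2\gamma=\eps$. Both events hold with positive probability, so a suitable record exists. Each model takes $S$ bits, and the rest of the record has length polynomial in $d$, $\ln C$ and $1/\eps$.
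\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The input space is split into blocks. A few \emph{key} domains let an operator single out one block, and the remaining \emph{payload} domains hide independent signs in every block.

\textbf{(1) Blocks and hypotheses.} Let $J=\lfloor1/(40\eps\sqrt D)\rfloor$. Then $J\ge1$, and so $J\ge1/(80\eps\sqrt D)$. Put $q=\max\{1,\lceil8\ln J\rceil\}$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most an $e^{-q/8}$ fraction of $\{0,1\}^q$. Greedy selection thus gives $c_1,\dots,c_J\in\{0,1\}^q$ with pairwise distances at least $q/4$. Also $4q\le32\ln J+4\le d$, so $d'=d-2q\ge d/2$.

Every domain has the uniform marginal on $\cX=[J]\times[S/2]$. We call $\{j\}\times[S/2]$ block $j$. Let $\cA=\{\pm1\}$, and let $\cH$ consist of the functions that equal $-1$ outside a single block. Then $|\cH|\le J2^{S/2}\le2^S$.

Labels are pairs $(b,z)\in\{\pm1\}\times Z$, where $Z=\mathbb F_2^{\log_2D}$. For $r\in Z$, put
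\[
\chi_r(z)=(-1)^{r\cdot z},\qquad\ell^{(r)}(a,(b,z))=\mathbf1\{a\ne b\chi_r(z)\}.
\]
For $D=1$ this is the binary $0$--$1$ loss.

\textbf{(2) Domains.} There are $2q$ key domains, indexed by $(t,e)\in[q]\times\{0,1\}$. In each of them $z=0$. On block $j$, the sign $b$ is uniform if $c_j(t)=e$ and equals $-1$ otherwise.

An instance is specified by signs $\sigma_{l,r}(x)\in\{\pm1\}$ for $l\in[d']$, $r\in Z$ and $x\in\cX$. For payload domain $l$ and input $x$, let
\[
\psi(z)=D^{-3/2}\sum_{r\in Z}\sigma_{l,r}(x)\chi_r(z).
\]
By orthogonality, $\sum_z\psi(z)^2=1/D$, and so $\sum_z|\psi(z)|\le1$. Give mass $|\psi(z)|$ to the label $(\operatorname{sign}\psi(z),z)$, and split the remaining mass equally between $(1,0)$ and $(-1,0)$. In this domain,
\[
\EE[b\chi_r(z)\mid x]=\sum_z\psi(z)\chi_r(z)=\sigma_{l,r}(x)/\sqrt D .
\]

\textbf{(3) Preferences.} The preference $(j,l,r)$ uses the loss $\ell^{(r)}$ in all domains. It gives weight $1/5$ to payload domain $l$ and weight $4/(5q)$ to each key domain $(t,c_j(t))$. At a point $x$ of block $j'$, action $a$ has conditional risk $(1-a\mu(x))/2$, where
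\[
\mu(x)=-\frac45\cdot\frac{\operatorname{dist}(c_j,c_{j'})}{q}+\frac{\sigma_{l,r}(x)}{5\sqrt D}.
\]
Thus $\mu\le0$ outside block $j$, and $\mu=\sigma_{l,r}/(5\sqrt D)$ on block $j$. A Bayes predictor therefore belongs to $\cH$. Suppose that a randomised predictor disagrees with $\sigma_{l,r}$ with average probability $\alpha$ on block $j$. Its regret is then at least $\alpha/(5J\sqrt D)$. Regret at most $\eps$ forces $\alpha\le1/8$.

\textbf{(4) Counting.} An instance has $W=J(S/2)d'D$ hidden signs. From $\bar h\in\cM$, guess $\sigma_{l,r}(x)$ to be the more likely action of $\bar h(x,(j,l,r))$, where $j$ is the block of $x$ and ties go to $+1$. If $\bar h$ has regret at most $\eps$ for all preferences, then by step (3) at most a quarter of these guesses are wrong. Each member of $\cM$ therefore serves at most an $e^{-W/8}$ fraction of the instances. Hence
\[
\log_2|\cM|\ge\frac W6\ge\frac16\cdot\frac1{80\eps\sqrt D}\cdot\frac S2\cdot\frac d2\cdot D=\frac{Sd\sqrt D}{1920\,\eps},
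\]
which proves (a).

For (b), put $m=\lfloor d\sqrt D/(2000\eps)\rfloor$, and suppose that every instance has an $\eps$-backbone of size at most $m$. Pad each backbone to size $m$ and use deterministic heads. The resulting set $\cM$ has $\log_2|\cM|\le Sm+2^m|\Lambda|$. Neither $m$ nor $|\Lambda|=Jd'D$ depends on $S$, so this contradicts (a) once $S$ is large enough. \qed

\end{document}
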